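# Minimal Nets and Subexponential Time for Distribution-Free, Size Adaptive Submatrix Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test an $M\times N$ matrix for an elevated submatrix when neither the noise distribution nor the size of the submatrix is known. Liu and Guo showed that a Bonferroni combination of permutation scan tests reaches the first-order scan threshold on a net of $\gg\log M\log N$ sizes. We show, under weaker assumptions, that $O(\epsilon^{-2}\log(M\wedge N))$ sizes bring the same test within a factor $1+\epsilon$ of the threshold. We also show that this order is necessary when $M$ and $N$ are polynomially related. We then reduce the running time for square matrices from $2^{(1-o(1))N}$ to $\exp(N^{3/4+o(1)})$ with no first-order loss of power. A low-degree lower bound has the same exponent.

## 1 Introduction

A biclustering algorithm returns a submatrix with large entries even when its input is pure noise (see Shabalin et al., 2009). Its output therefore needs a significance test. In applications such as gene expression analysis, one knows neither the noise distribution nor the size of the submatrix. Permutation deals with the first difficulty, and trying many sizes deals with the second. Both are expensive. This paper asks how much of the expense is necessary.

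### 1.1 Submatrix detection

We observe an $M\times N$ matrix $X$ with independent entries. Under $H_0$ the entries are identically distributed. Under $H_1(m,n)$, those in an unknown $m\times n$ block $S^*=I^*\times J^*$ are stochastically larger than the rest.

A *window* of size $(s,t)$ is a set $I\times J$ with $|I|=s$ and $|J|=t$. Let $\mathbb S_{st}$ be the collection of these windows, and put
$$X(S)=\sum_{(i,j)\in S}X_{ij},\qquad \mathrm{scan}_{s,t}(X)=\max_{S\in\mathbb S_{st}}X(S).$$
Let $\Pi_1$ be the group that permutes entries within rows, and $\Pi_2$ the group that permutes all entries. With $\pi$ uniform on the chosen group, the permutation $p$-value is
$$\mathfrak P_{s,t}(X)=\mathbb P_\pi\big(\mathrm{scan}_{s,t}(X_\pi)\ge\mathrm{scan}_{s,t}(X)\big).$$
A *net* is a set of sizes $\mathcal N\subset[M]\times[N]$. Its Bonferroni $p$-value is
$$\mathfrak P_{\mathcal N}(X)=\min\Big\{1,\ |\mathcal N|\min_{(s,t)\in\mathcal N}\mathfrak P_{s,t}(X)\Big\}.$$
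It is valid under $H_0$ for all $M$ and $N$.

Liu and Guo (2018) take $\mathcal N$ to be a product of two grids. We improve their result in two measures of cost, the number of scans and the running time.

**Contribution 1.** We construct a net of $O(\epsilon^{-2}\log(M\wedge N))$ sizes on which the test, calibrated by $\Pi_2$, loses at most a factor $1+\epsilon$ in signal strength. For $\Pi_1$ the net is larger by at most a factor of order $\log\log N$.

**Contribution 2.** We prove a matching lower bound for all nets, under $\Pi_2$ and with $M,N$ polynomially related. It uses no computational assumption.

**Contribution 3.** We give a distribution-free, size adaptive test with no first-order loss that runs in time $\exp\{(M^2N)^{1/4+o(1)}\}$. We show that this exponent is optimal in the low coordinate degree model when $M\le N\le M^{2-c}$.

### 1.2 More related work

Butucea and Ingster (2013) found the detection boundary for known noise. In the normal model, Knight and Chhor (2026) obtain minimax rates for all shapes, with tests that adapt to the size, and Goswami and Mukherjee (2026) obtain sharp asymptotics of the risk. Permutation scans were analyzed by Arias-Castro et al. (2018) and Arias-Castro and Liu (2017). Approximating nets for scans go back at least to Arias-Castro, Donoho and Huo (2005). Verzelen and Arias-Castro (2015) scan over sets smaller than the anomaly, as we do. We know of no earlier lower bound on the number of sizes in this problem.

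Contribution 3 builds on several known ideas. Arias-Castro and Verzelen (2014) use the variance of the degrees to detect a community when the edge probability is unknown. Schramm and Wein (2022, Appendix B) and Bresler and Jiang (2023) prove hardness results against a null hypothesis with matched mean. In their symmetric models, $N^{3/4}$ is already implicit as the size beyond which the scan threshold can be reached in polynomial time. Coordinate degree was proposed by Hopkins (2018) and developed by Kunisky (2024), whose overlap bound we rederive.

### 1.3 Content

Section 2 recalls the model and the known results. Section 3 gives the new net and its optimality. Section 4 treats running time. The proofs are in Section 5.

## 2 The detection boundaries

Fix a distribution $\nu$ with mean $0$ and variance $1$ whose moment generating function $\phi$ is finite on $[0,\theta_*)$, where $\theta_*>0$. Put $\psi=\log\phi$, and let $f_\theta(x)=e^{\theta x-\psi(\theta)}$, a density with respect to $\nu$. This family is stochastically increasing in $\theta$. Under $H_1(m,n)$, entries outside $S^*$ have law $\nu$, and entries in $S^*$ have density $f_{\theta_{ij}}$ with $\theta_{ij}\ge\theta_\ddagger$.

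We work in the regime
$$M,N,m,n\to\infty,\qquad m=o(M),\quad n=o(N),\qquad \log(M\vee N)=o(m\wedge n).\tag{1}$$
As in earlier work on permutation scans, we assume that
$$\nu\text{ has support bounded above,}\quad\text{or}\quad\max\theta_{ij}\le\bar\theta\text{ for a fixed }\bar\theta<\theta_*.\tag{2}$$
The scan condition is
$$\liminf\frac{\theta_\ddagger}{\theta_{\rm crit}}>1,\qquad\text{where}\quad \theta_{\rm crit}=\sqrt{\frac{2\,(m\log(M/m)+n\log(N/n))}{mn}}.\tag{3}$$

**Theorem 1** (Butucea and Ingster, 2013). *Assume (1), and let $\nu$ be known and have a finite fourth moment. The scan test of size $(m,n)$ has limiting power $1$ under (3). Conversely, suppose that $m\asymp n$, $\log M\asymp\log N$, $\theta_\ddagger mn=o(\sqrt{MN})$ and $\limsup\theta_\ddagger/\theta_{\rm crit}<1$. Then no test has worst-case limiting power above its level.*

Let $S_k(M)$ be the set of integers in $[M]$ whose binary digits vanish after the leading $k$.

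**Theorem 2** (Liu and Guo, 2018). *Assume (1), (2), (3) and $\log^3(M\vee N)=o(m\wedge n)$. For $\Pi_1$, assume also that $\phi(\theta)<\infty$ for some $\theta<0$. If $\mathcal N=S_{k_M}(M)\times S_{k_N}(N)$ with $k_M,k_N\to\infty$, then $\mathfrak P_{\mathcal N}(X)\to0$ in probability.*

This net has $\gg\log M\log N$ elements. It contains a size with $s\sim M/2$ and $t\sim N/2$, whose scan takes $2^{(1-o(1))(M\wedge N)}$ steps by enumeration. Neither theorem is used in our proofs.

## 3 Bonferroni permutation test

### 3.1 A thin approximation net

Define the increasing functions
$$A(s)=s\log(eM/s),\qquad B(t)=t\log(eN/t).$$
They bound $\log\binom Ms$ and $\log\binom Nt$ from above. The idea of the net is that a very tall anomaly can be detected through its best few rows. Its height therefore need not be approximated.

Fix $\epsilon\in(0,1]$. Put $\delta=\epsilon/2$ and $\mathcal G=\{\lceil(1+\delta)^r\rceil:r=0,1,\dots\}$.

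**Definition 1.** For each $t\in\mathcal G\cap[N]$ with $B(t)\le M$, let $a_t=\log(eM/B(t))$. The net $\mathcal N_\epsilon$ contains the sizes $(s,t)$ with $s\le M$ and
$$s=M,\qquad s=\lceil B(t)\rceil,\qquad\text{or}\qquad s=\Big\lceil\frac{B(t)}{r\delta a_t}\Big\rceil\quad(r=1,\dots,\lceil2/\delta\rceil).$$
It also contains the sizes given by the same rule with rows and columns exchanged. For $\Pi_1$ only, we add the sizes $(s,\lceil Ne^{-2^r}\rceil)$ with $s\in\mathcal G\cap[M\wedge N]$ and $r=0,1,\dots$

Since $t\le B(t)$, only grid points up to $M\wedge N$ occur. Hence, with an absolute constant $C$,
$$|\mathcal N_\epsilon|\le C\epsilon^{-2}\log(M\wedge N)$$
for $\Pi_2$. For $\Pi_1$ there are at most $C\epsilon^{-1}\log(M\wedge N)\log\log N$ further sizes.

### 3.2 Test power under approximation nets

**Theorem 3.** *Assume (1), (2) and $\theta_\ddagger\ge(1+\epsilon)\theta_{\rm crit}$. For either group and any net $\mathcal N\supset\mathcal N_\epsilon$, we have $\mathfrak P_{\mathcal N}(X)\to0$ in probability.*

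The cubic logarithmic condition and the left-tail condition of Theorem 2 are not needed. The next result shows that the size of the net has the right order in both the dimension and $\epsilon$.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $\nu$ be standard normal and the group be $\Pi_2$. Let $M\to\infty$ with $M\le N$ and $\log N=O(\log M)$, and fix $0<\epsilon\le1/400$. For any sequence of nets with*
$$|\mathcal N|\le c_0\,\epsilon^{-2}\log M,$$
*there are sizes $(m,n)$ satisfying (1) and $\log^3N=o(m\wedge n)$ such that, when $\theta_{ij}=(1+\epsilon)\theta_{\rm crit}$ on $S^*$,*
$$\limsup\mathbb P\big(\mathfrak P_{\mathcal N}(X)\le\alpha\big)\le\alpha\qquad\text{for every }\alpha\in(0,1).$$

Call a sequence of nets *power-preserving* if $\mathfrak P_{\mathcal N}(X)\to0$ in probability whenever (1), (2) and (3) hold.

**Corollary 1.** *Use $\Pi_2$, and let $M\le N$ with $\log N=O(\log M)$. Power-preserving nets with at most $g_M$ sizes exist if and only if $g_M/\log M\to\infty$.*

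For sufficiency, take $\bigcup_{j\le j_M}\mathcal N_{2^{-j}}$ with $j_M\to\infty$ slowly. For necessity, apply Theorem 4 with a small $\epsilon$ along a subsequence on which $g_M=O(\log M)$.

## 4 A power-preserving fast test

A scan of size $(s,t)$ can be computed exactly by enumerating the $\binom Ms$ row sets and sorting the column sums of each. We discard the expensive sizes and replace them with one sign statistic.

Pair the columns uniformly at random, leaving one out if $N$ is odd. For the $r$th pair $(j,j')$, put $W_{ir}=\operatorname{sign}(X_{ij}-X_{ij'})$. Define
$$Q=\sum_r\sum_{i\ne i'}W_{ir}W_{i'r},\qquad \mathfrak Q=\min\{1,\ M^2N/Q^2\}.$$
Given a net $\mathcal N$ and a budget $D$, keep the sizes with $\binom Ms\le e^D$. Let $\hat{\mathfrak P}$ be their Bonferroni $p$-value, with each $\mathfrak P_{s,t}$ computed from the identity and $(MN)^2$ random permutations. Set
$$\mathfrak P^{\rm fast}=\min\{1,\,2\hat{\mathfrak P},\,2\mathfrak Q\},\qquad D_*=(M^2N)^{1/4}\sqrt{\log M}.$$

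**Theorem 5.** *The $p$-value $\mathfrak P^{\rm fast}$ is valid under $H_0$ and is computed in $e^D(MN)^{O(1)}$ operations. If $D/D_*\to\infty$, then $\mathfrak P^{\rm fast}\to0$ in probability under the assumptions of Theorem 3. In particular, with $\mathcal N=\bigcup_{j\le j_M}\mathcal N_{2^{-j}}$ and $j_M\to\infty$, this holds under (1), (2) and (3).*

Since $H_0$ is invariant under transposition, one should orient the matrix so that $M\le N$. Then $D_*=o(M)$ as soon as $N\le M^{2-c}$. For square matrices, $D_*=N^{3/4}\sqrt{\log N}$.

A function has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ entries. This includes polynomials of degree $D$ in bounded entrywise transformations of $X$.

**Theorem 6.** *Let $M\le N$ and $\log N/\log M\to\omega<\infty$. Suppose that either $\omega<2$ and $D=O(D_*)$, or $\omega>2$ and $D=o(M)$. Fix $\nu$ and $\beta\ge1$. There are sizes $(m,n)$ satisfying (1), and laws $\mathbb P_0$ with IID entries, for which the following holds. Let $\mathbb P_1$ be the law with $S^*$ uniform and $\theta_{ij}=\beta\theta_{\rm crit}$ on $S^*$. Then, uniformly over $F$ of coordinate degree at most $D$,*
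$$|\mathbb E_1F-\mathbb E_0F|=O\big(\sqrt{\operatorname{Var}_0F}\big).$$

Degree $D$ is commonly used as a proxy for time $e^D$, up to logarithmic factors in the exponent. On that reading, the exponent in Theorem 5 is optimal for $\omega<2$, and the exponent $M$ is optimal for $\omega>2$. Unlike Theorem 4, this is only evidence of optimality, since the correspondence has counterexamples in other problems (Mao, 2026). The case $\omega=2$ is not covered.

## 5 Technical proofs

Write
$$a=\log(eM/m),\qquad b=\log(eN/n),\qquad A=ma,\qquad B=nb.$$
Under (1), we have $a,b\to\infty$ and $\theta_{\rm crit}^2\sim2(A+B)/(mn)\to0$. Also $\psi'(\theta)\sim\theta$ and $\psi''(\theta)\to1$ as $\theta\downarrow0$. We abbreviate "with probability tending to one" to w.h.p.

We use Theorem 4 of Hoeffding (1963): the moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable.

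The first two lemmas serve Theorem 3, and the last two serve Theorem 4.

**Lemma 1.** *Assume (1) and (2). Suppose that $t\le n$, or that the group is $\Pi_2$ and $s\le m$. Let $H\ge\log|\mathbb S_{st}|$ satisfy $\log(MN)\ll H\ll st$, and put $\sigma=\sqrt{2stH}$. If $\mathrm{scan}_{s,t}(X)\ge(1+\eta)\sigma$ w.h.p. for a fixed $\eta>0$, then $MN\,\mathfrak P_{s,t}(X)\to0$ in probability.*

*Proof.* We have $f_\theta(x)\le1$ for $x\le0$. Together with (2), this gives $\mathbb E[X_{ij}^2e^{\lambda_0X_{ij}^+}]\le C$ for some fixed $\lambda_0>0$. Since $e^y\le1+y+y^2e^{y^+}/2$, as $\lambda\downarrow0$,
$$\mathbb Ee^{\lambda X_{ij}}\le\begin{cases}1+\lambda\mathbb EX_{ij}+C\lambda^2&\text{on }S^*,\\ 1+(1+o(1))\lambda^2/2&\text{off }S^*.\end{cases}$$
By Maclaurin's inequality, the expected product of $r$ nonnegative numbers sampled without replacement is at most the $r$th power of the population mean. Apply this to the numbers $\mathbb Ee^{\lambda X_{ij}}$, row by row for $\Pi_1$ and globally for $\Pi_2$. Anomalous entries form a vanishing fraction of each row. So, averaging over both $X$ and $\pi$,
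$$\log\mathbb Ee^{\lambda X_\pi(S)}\le\lambda\mathbb EX_\pi(S)+(1+o(1))st\lambda^2/2,\qquad S\in\mathbb S_{st}.$$

Let $T=\max_{S\in\mathbb S_{st}}\mathbb EX(S)$ and $q=(m/M)\vee(n/N)$. We claim that $\mathbb EX_\pi(S)\le qT$. For $\Pi_1$ and $t\le n$, the quantity $\mathbb EX_\pi(I\times J)$ equals $n/N$ times the average of $\mathbb EX(I\times L)$ over the $t$-subsets $L$ of $J^*$. For $\Pi_2$, average this over $I$ as well. The case of $\Pi_2$ with $s\le m$ is symmetric.

Chernoff's bound with $\lambda=\sqrt{2H/(st)}$ and a union bound now give, eventually,
$$\mathbb P\big(\mathrm{scan}_{s,t}(X_\pi)\ge qT+(1+\eta/2)\sigma\big)\le e^{-\eta H/2}.\tag{4}$$
By Chebyshev's inequality, $\mathrm{scan}_{s,t}(X)\ge T-O_P(\sqrt{st})$. Combine this bound and the hypothesis with weights $q$ and $1-q$. It follows that $\mathrm{scan}_{s,t}(X)$ exceeds the threshold in (4) w.h.p. Markov's inequality, applied to the probability in (4) conditional on $X$, finishes the proof. ∎

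**Lemma 2.** *Suppose that all anomalous entries have parameter $\theta\to0$. Let $s\le m$ and $t\le n$ satisfy $t\theta^2\to\infty$ and $\log(m/s)=o(t)$. Then*
$$\mathrm{scan}_{s,t}(X)\ge(1-o_P(1))\,s\big(t\theta+\sqrt{2t\log(m/s)}\big).$$

*Proof.* Put $\Gamma=\log(m/s)$. By passing to subsequences, assume that $\Gamma$ is bounded or tends to infinity. In the first case, apply Chebyshev's inequality to one window inside $S^*$.

In the second case, fix $\eta\in(0,1)$ and $t$ anomalous columns. Let $Y$ be the sum of an anomalous row over these columns, and put $\lambda=(1-\eta)\sqrt{2\Gamma/t}$. The event $|Y-t\psi'(\theta+\lambda)|\le2\sqrt t$ has probability at least $1/2$ under the parameter $\theta+\lambda$. On this event, the log-likelihood ratio of $\theta+\lambda$ to $\theta$ is $(1+o(1))t\lambda^2/2$. Its probability under $\theta$ is therefore eventually at least $e^{-(1-\eta)\Gamma}$.

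The number of anomalous rows in which the event occurs is binomial with mean at least $se^{\eta\Gamma}\gg s$. So w.h.p. there are $s$ rows with sums at least $(1-o(1))t(\theta+\lambda)$. Let $\eta\to0$. ∎

**Lemma 3.** *Let $Z$ be a standard normal vector and $\mathcal C$ a convex set of positive probability. Then, for every vector $w$,*
$$\mathbb E[e^{\langle w,Z\rangle}\mid Z\in\mathcal C]\le\exp\big(\langle w,\mathbb E[Z\mid Z\in\mathcal C]\rangle+\|w\|^2/2\big).$$

*Proof.* This is a standard consequence of the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. The left side equals $e^{\|w\|^2/2}\,\mathbb P(Z+w\in\mathcal C)/\mathbb P(Z\in\mathcal C)$. The function $w\mapsto\log\mathbb P(Z+w\in\mathcal C)$ is concave, and its gradient at $0$ is $\mathbb E[Z\mid Z\in\mathcal C]$. ∎

The next lemma is in the spirit of the anti-concentration bounds for Gaussian maxima of Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015).

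**Lemma 4.** *Let $Z$ be standard normal in $\mathbb R^d$. Partition $\mathbb R^d$, up to null sets, into finitely many measurable cells. For each cell $\mathcal C$, let $v_{\mathcal C}$ be a bounded Lipschitz vector field on $\mathbb R^d$ with $z+\eta v_{\mathcal C}(z)\in\mathcal C$ for all $z\in\mathcal C$ and $\eta\ge0$. Put $v=v_{\mathcal C}$ on $\mathcal C$, and take the divergence cell by cell. If $g$ is Lipschitz and $\langle\nabla g,v\rangle\ge0$ almost everywhere, then for $\Delta,y>0$,*
$$\mathbb P(|g(Z)|\le\Delta)\le\mathbb P(\langle\nabla g,v\rangle<y)+\frac{2\Delta}y\,\mathbb E\big|\langle v,Z\rangle-\operatorname{div}v\big|.$$

*Proof.* Let $\tilde g=\min\{(g+\Delta)^+,2\Delta\}$, and let $\varphi$ be the normal density. For small $\eta$, the map $T_\eta z=z+\eta v_{\mathcal C}(z)$ is bi-Lipschitz and sends $\mathcal C$ into itself. Hence
$$\int_{\mathcal C}(\tilde g\varphi)(T_\eta z)\det DT_\eta(z)\,dz\le\int_{\mathcal C}\tilde g\varphi.$$
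Differentiate at $\eta=0^+$, by dominated convergence, and sum over the cells. This gives
$$\mathbb E\big[\langle\nabla g,v\rangle;\,|g|\le\Delta\big]\le\mathbb E\big[\tilde g\,(\langle v,Z\rangle-\operatorname{div}v)\big].$$
The claim follows from $0\le\tilde g\le2\Delta$ and Markov's inequality. ∎

### 5.1 Proof of Theorem 3

Since $|\mathcal N|\le MN$, it suffices to find one size in $\mathcal N_\epsilon$ to which Lemma 1 applies. That lemma requires a lower bound on the scan. By stochastic monotonicity, we may prove this bound with all anomalous parameters equal to $\theta=(1+\epsilon)\theta_{\rm crit}$.

Suppose first that $A\ge B$. Choose $t\in\mathcal G$ with $n/(1+\delta)\le t\le n$. Then $B(t)\le B\le A\le M$, and
$$\frac{t\theta^2}2\ge(1-o(1))\,\frac{(1+\epsilon)^2}{1+\delta}\cdot\frac{A+B}m.\tag{5}$$

*Case 1: $m<B(t)$.* Here $B(t)/a\le m<B(t)$. Thus $a_t\le a\le a_t+\log a$, and so $a\le2a_t$. The integer $r=\lceil B(t)/(m\delta a_t)\rceil$ is therefore at most $\lceil2/\delta\rceil$. Take $s=\lceil B(t)/(r\delta a_t)\rceil$. Then $s\le m$ and
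$$m/s\le B(t)/s\le B/m+\delta a\le2a.$$

*Case 2: $B(t)\le m\le\sqrt{MB(t)}$.* Take $s=\lceil B(t)\rceil\le m$. Then $B(t)/s\le1$ and $m/s\le M/m$.

In both cases, eventually,
$$a+B(t)/s\le(1+\delta)(A+B)/m,\qquad \log(m/s)=O(a).\tag{6}$$
Let $H=A(s)+B(t)=s\,(a+\log(m/s)+B(t)/s)$. Then $H\ge t\gg\log(MN)$ and $H=O(sa)=o(st)$. Lemma 2 gives
$$\frac{\mathrm{scan}_{s,t}(X)}{\sqrt{2stH}}\ge(1-o_P(1))\left(\frac{t\theta^2/2+\log(m/s)}{a+B(t)/s+\log(m/s)}\right)^{1/2}.$$
By (5), (6) and $\epsilon>\delta$, the fraction has lower limit greater than $1$. So Lemma 1 applies.

*Case 3: $m>\sqrt{MB(t)}$.* Take $s=M$ and $H=B(t)$, so that $\log(MN)\ll H\ll Mt$. A window made of $t$ anomalous columns has sum $(1+o(1))mt\theta+O_P(\sqrt{Mt})$. Moreover,
$$\frac{(mt\theta)^2}{2MtH}\ge\frac{t\theta^2}2\to\infty.$$
So Lemma 1 applies again.

If $B>A$, exchange rows and columns. The argument is unchanged, except in Case 3 for $\Pi_1$, where Lemma 1 does not cover the size $(s,N)$. In that case we have $s\in\mathcal G$, $m/(1+\delta)\le s\le m$ and $n>\sqrt{NA(s)}\ge A(s)$. Choose $r$ with $b\le2^r\le2b$, and take
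$$t=\max\{\lceil A(s)\rceil,\ \lceil Ne^{-2^r}\rceil\}.$$
Then $(s,t)\in\mathcal N_\epsilon$, $t\le n$, $A(s)/t\le1$ and $\log(n/t)\le b+1$. The transposed form of (6) holds, and we conclude as in Case 2. ∎

### 5.2 Proof of Theorem 4

Put $\kappa=1/2500$ and $h=200\epsilon\le1/2$. We first choose a size that is far from the net. Consider the points $(x,y)$ with $0\le y\le\log N$ and
$$\tfrac\kappa2\log M\le x\le\tfrac{3\kappa}4\log M,\qquad|\log A(e^x)-\log B(e^y)|\le0.09.$$
The function $y\mapsto\log B(e^y)$ has derivative in $[0,1]$, so this region has area at least $0.045\kappa\log M$.

The squares of side $4h$ centered at $(\log s,\log t)$, for $(s,t)\in\mathcal N$, have total area at most $16h^2|\mathcal N|$. If $c_0$ is small, they do not cover the region. Rounding an uncovered point gives integers $m\asymp n$ in $[M^{\kappa/4},M^\kappa]$ such that $1/1.1\le A/B\le1.1$ and
$$|\log(s/m)|\vee|\log(t/n)|\ge h\qquad\text{for all }(s,t)\in\mathcal N.\tag{7}$$

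Write $X=Z+\theta\mathbf 1_{S^*}$, where $Z$ is standard normal and $\theta=(1+\epsilon)\theta_{\rm crit}$. Put $\Delta=\theta mn\le M^{2\kappa}$. We shall prove that, for some $c=c(\epsilon)>0$ and uniformly over $(s,t)\in\mathcal N$,
$$\mathbb E\big(\mathfrak P_{s,t}(Z)-\mathfrak P_{s,t}(X)\big)^+\le M^{-c}.\tag{8}$$
Since $\mathfrak P_{s,t}(Z)$ is a valid $p$-value, (8) implies
$$\mathbb P\big(\mathfrak P_{s,t}(X)\le\alpha/|\mathcal N|\big)\le\alpha/|\mathcal N|+2M^{-c/2}.$$
Summing over the net then proves the theorem.

We have $X_\pi\ge Z_\pi$ entrywise, and $\mathrm{scan}_{s,t}(X)\le\mathrm{scan}_{s,t}(Z)+\Delta$. Therefore (8) follows from either of the bounds
$$\mathbb P\big(\mathrm{scan}_{s,t}(X)\ne\mathrm{scan}_{s,t}(Z)\big)\le M^{-c},\tag{9}$$
$$\mathbb P\big(|\mathrm{scan}_{s,t}(Z)-\mathrm{scan}_{s,t}(Z_\pi)|\le\Delta\big)\le M^{-c}.\tag{10}$$
Let $\mathcal C_S$ be the convex cone of matrices for which $S$ maximizes the scan. By symmetry, $\mathbb P(Z\in\mathcal C_S)=1/|\mathbb S_{st}|$. We distinguish three ranges of sizes.

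#### 5.2.1 Small windows: $s\vee t\le M^{10\kappa}$

We prove (9) by showing that the maximizing window of $X$ misses $S^*$.

Let $G$ be the event that the following bounds, and the transposed form of the second, hold for all nonempty sets:
$$|Z(K\times L)|\le2\sqrt{|K||L|(m+n)}\qquad(K\subset I^*,\ L\subset J^*),$$
$$Z(K'\times L)\le\sqrt{2|K'||L|\,\big(A(|K'|)+2(m+n)\big)}\qquad(K'\subset[M],\ |K'|\le m,\ L\subset J^*).$$
Union bounds give $\mathbb P(G^c)=O(e^{-(m+n)})$.

Fix a window $S=I\times J$ with $S\cap S^*=K\times L$, where $k=|K|\ge1$ and $l=|L|\ge1$. Put $\mathcal E=ka+lb$. Then
$$\frac{\theta^2kl}2=(1+o(1))(1+\epsilon)^2\rho\,\mathcal E,\qquad\rho=\frac{A+B}{An/l+Bm/k}\le\frac1{1+\xi/2.1},$$
where $\xi=\max(m/k,n/l)-1\ge0$.

Let $G_S$ be a set of matrices $x$ that is determined by the entries in $S$ and on which
$$|x(K\times L)-\theta kl|\le2\sqrt{kl(m+n)}.\tag{11}$$
Removing the signal outside $S$ preserves membership in $\mathcal C_S\cap G_S$. A change of measure on $K\times L$ then gives
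$$\mathbb P(X\in\mathcal C_S\cap G_S)\le\mathbb E\big[e^{\theta Z(K\times L)-\theta^2kl/2};\,Z\in\mathcal C_S\cap G_S\big]\le\frac{e^{\theta^2kl/2+o(\mathcal E)}}{|\mathbb S_{st}|}\,\mathbb P(Z\in G_S\mid Z\in\mathcal C_S).\tag{12}$$
Here we used $\theta\sqrt{kl(m+n)}=O(\sqrt{akl})=o(\mathcal E)$.

The fraction of windows with overlap $(k,l)$ satisfies
$$p_{kl}\le\binom mk\binom nl(s/M)^k(t/N)^l.$$
Let $P_{kl}$ be the probability that $G$ holds and the maximizer has overlap $(k,l)$. We claim that eventually $P_{kl}\le e^{-\epsilon\mathcal E}$, uniformly in $k,l,s,t$. In the first two cases below, $G_S$ is just the set (11).

*Case 1: $k\le0.9m$ or $l\le0.9n$.* Then $\rho\le0.95$. Also $p_{kl}\le(ms/M)^k(nt/N)^l\le e^{-(1-11\kappa)\mathcal E}$. By (12), $P_{kl}\le e^{-0.03\mathcal E}$.

From now on, $k>0.9m$ and $l>0.9n$. Put $R=\max(s/m,t/n)$. Bounding the binomial coefficients by $2^{m+n}$ gives $\log p_{kl}\le-\mathcal E+(k+l)\log R+o(\mathcal E)$. Since $\log R\le10\kappa\log M$ and $a\wedge b\ge(1-\kappa)\log M$,
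$$\log p_{kl}\le\begin{cases}-(1-o(1))\,\mathcal E&\text{if }R\le2,\\ -0.995\,\mathcal E&\text{in general.}\end{cases}\tag{13}$$

*Case 2: $R<e^h$.* By (7), either $s\le e^{-h}m$ or $t\le e^{-h}n$. So $\xi\ge h$ and $\rho\le1-4\epsilon$. The claim follows from (12), (13) and $(1+\epsilon)^2(1-4\epsilon)\le1-2\epsilon$.

*Case 3: $R\ge e^h$.* Suppose that $R=s/m$; the other case is symmetric. Choose $K'\subset I\setminus I^*$ with $k'=\min(k,s-k)$ elements, and put $u=k'/k$. Then $u\ge\min(1,R-1)\ge h$.

On $G$, the average of $X$ over $K\times L$ is $(1+o(1))\theta$. Its average over $K'\times L$ is at most $(1+o(1))\sqrt{2a/l}$. This is at most $0.77\theta$, because $l>0.9n$ and $\theta^2\ge(1-o(1))(1+1/1.1)\,2a/n$. We may therefore add to $G_S$ the condition
$$\frac{x(K\times L)}{kl}-\frac{x(K'\times L)}{k'l}\ge\frac\theta5.$$
The cone $\mathcal C_S$ is invariant under permutations of the rows in $I$. So, given $Z\in\mathcal C_S$, this contrast has mean zero. Its coefficient vector has squared norm at most $2/(ukl)$. Lemma 3 gives
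$$\mathbb P(Z\in G_S\mid Z\in\mathcal C_S)\le e^{-u\theta^2kl/100}.$$
Hence
$$\log P_{kl}\le\log p_{kl}+\big((1+\epsilon)^2(1-u/50)+o(1)\big)\mathcal E.$$
If $R\le2$, we use $u/50\ge4\epsilon$ and conclude as in Case 2. If $R>2$, then $u=1$, and (13) gives $\log P_{kl}\le-0.009\mathcal E$.

This proves the claim. Summing over $k,l\ge1$ and adding $\mathbb P(G^c)$ proves (9).

#### 5.2.2 Thin windows: $s\wedge t\le M^{5\kappa}$ and $s\vee t>M^{10\kappa}$

Suppose that $t\le s$. The other case is identical, since we use only that both dimensions of the matrix lie in $[M,N]$.

Let $F_1$ be the maximum of $Z(S)$ over the windows that contain a column of $J^*$. Let $F_0$ be the maximum over the other windows. By symmetry, $\mathbb P(F_1\ge F_0)\le tn/M$. If $F_1<F_0-\Delta$, the two scans in (9) are equal. So it suffices to bound $\mathbb P(|g|\le\Delta)$ for $g=F_1-F_0$.

We apply Lemma 4, with cells indexed by the window $I\times J$ that attains $F_1$. On this cell, let
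$$j=\min(J\cap J^*),\qquad Y_i=z(\{i\}\times J),\qquad\tau=\max_{i\notin I}Y_i,\qquad\chi(x)=\min(x^+,1),$$
with $\tau=-\infty$ if $I$ contains every row. Let $v$ have entries $\chi(Y_i-\tau)$ at the positions $(i,j)$, $i\in I$, and zero elsewhere. This field raises only entries of the maximizing window, so it preserves the cell. It does not affect $F_0$. Thus
$$\langle\nabla g,v\rangle=U_J:=\sum_{i\in I}\chi(Y_i-\tau),$$
$$\langle v,Z\rangle-\operatorname{div}v=V_J:=\sum_{i\in I}\big(Z_{ij}\chi(Y_i-\tau)-\chi'(Y_i-\tau)\big).$$

Define $U_J$ and $V_J$ for every fixed $J$ that meets $J^*$, taking $I$ to be the $s$ rows with the largest sums over $J$. Condition on $I$ and on the rows outside $I$. The rows in $I$ are then independent normal vectors conditioned on $Y_i>\tau$.

Put $\Lambda=4\sqrt{\log N}$. With probability $1-O(N^{-6})$, all $|Z_{ij}|\le\Lambda$, and then $\tau\le t\Lambda$ for every $J$. The hazard rate of a centered normal law of variance $t$ is at most $1+x^+/t$ at the point $x$. It is therefore at most $2\Lambda$ for $x\le t\Lambda+1$. For $\tau\le t\Lambda$ this has two consequences.

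- Each term of $U_J$ is at least $1/(4\Lambda)$ with conditional probability at least $e^{-1/2}>0.6$. So $U_J\ge s/(8\Lambda)$, except with probability $e^{-0.02s}$.
- The conditional mean of $Z_{ij}$ equals the hazard rate at $\tau$. By Lemma 3, the terms of $V_J$ are sub-Gaussian at scale $O(\Lambda)$. They have mean zero, by Gaussian integration by parts. So $|V_J|\le C\Lambda\sqrt{st\log N}$, except with probability $N^{-t-6}$.

There are at most $N^t$ sets $J$, and $t\log N=o(s)$. Both bounds therefore hold for all $J$ with probability $1-O(N^{-6})$. On the exceptional event we use $|V_J|\le N(1+\max|Z_{ij}|)$ and the Cauchy–Schwarz inequality. Lemma 4 yields
$$\mathbb P(|g|\le\Delta)\le C\Delta\Lambda^2\sqrt{t\log N/s}+O(N^{-6})\le M^{-\kappa/2+o(1)}.$$
This proves (9).

#### 5.2.3 Large windows: $s\wedge t>M^{5\kappa}$

If $(s,t)=(M,N)$, the $p$-value equals $1$ and (8) is trivial. Otherwise, put $V=\min(st,MN-st)$ and $H=\log|\mathbb S_{st}|$. We have
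$$H\le\big(s\wedge(M-s)+t\wedge(N-t)\big)\log N,\qquad MN-st\ge M\max(M-s,N-t).$$
It follows that $H/V\le2M^{-5\kappa}\log N$.

Fix $\pi$ and let $g(Z)=\mathrm{scan}_{s,t}(Z)-\mathrm{scan}_{s,t}(Z_\pi)$. On $\mathcal C_S$, use the constant field $v=\mathbf 1_S-\frac{st}{MN}\mathbf 1$. It preserves $\mathcal C_S$, has zero divergence, and satisfies $\|v\|^2\le V$. The Gaussian maximal inequality gives $\mathbb E|\langle v,Z\rangle|\le2\sqrt{VH}$. If $S'$ maximizes the scan of $Z_\pi$, then $\langle\nabla g,v\rangle=|S\setminus\pi S'|$.

For fixed $S,S'$ and random $\pi$, the count $|S\setminus\pi S'|$ is hypergeometric with $V$ draws and mean at least $V/2$. (If $st>MN/2$, pass to complements.) It is less than $V/4$ with probability at most $e^{-V/8}$. Take a union bound over $S$ and $S'$, and apply Lemma 4 for each remaining $\pi$. We obtain
$$\mathbb P(|g|\le\Delta)\le e^{2H-V/8}+16\Delta\sqrt{H/V}\le M^{-\kappa/2+o(1)}.$$
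This proves (10) and completes the proof of Theorem 4. ∎

### 5.3 Proof of Theorem 5

Under $H_0$, the $W_{ir}$ are independent and centered given the pairing. So $\mathbb EQ^2\le M^2N$, and $\mathfrak Q$ is valid by Markov's inequality. Monte Carlo permutation $p$-values that include the identity are also valid. Hence $\mathfrak P^{\rm fast}$ is valid. The operation count follows from the enumeration described in Section 4.

Suppose that $A\le D$. The size chosen in Section 5.1 has $s\le m$ or $s=M$, so it is retained. Given $X$, its Monte Carlo $p$-value has mean at most $\mathfrak P_{s,t}(X)+(MN)^{-2}$. Thus $\hat{\mathfrak P}\to0$ in probability.

Suppose now that $A>D$. Then $m\ge D/\log(eM)$, and
$$nm^2\theta_{\rm crit}^2\ge mA\ge D^2/\log(eM)\gg M\sqrt N.\tag{14}$$
Let $w(\theta)=\mathbb E\operatorname{sign}(Y-Y')$, for independent $Y\sim f_\theta$ and $Y'\sim\nu$. This function is nondecreasing and vanishes at $0$. Its right derivative at $0$ is $\frac12\iint|y-y'|\,d\nu(y)\,d\nu(y')>0$. Hence $w(\theta_{ij})\ge c\,\theta_{\rm crit}$ on $S^*$, where $c=c(\nu)>0$.

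Condition on the pairing. Put $w_{ir}=\mathbb EW_{ir}$, $u_r=\sum_iw_{ir}$ and $U=\sum_ru_r^2$. Since $n=o(N)$, w.h.p. at least $n/2$ anomalous columns are paired with ordinary columns. Then $U\ge c^2nm^2\theta_{\rm crit}^2/2$. By (14), $U\gg M\sqrt N$. Since $m\theta_{\rm crit}^2\to\infty$, also $U\gg mn$.

We have $\mathbb EQ=U-\sum_{i,r}w_{ir}^2\ge U-mn$. With $\xi_{ir}=W_{ir}-w_{ir}$,
$$Q-\mathbb EQ=\sum_r\Big(\sum_{i\ne i'}\xi_{ir}\xi_{i'r}+2\sum_i(u_r-w_{ir})\xi_{ir}\Big).$$
So $\operatorname{Var}Q\le C(M^2N+MU)=o(U^2)$. Therefore $Q=(1+o_P(1))U$, and $\mathfrak Q\to0$ in probability. ∎

### 5.4 Proof of Theorem 6

We may increase $D$ so that $D\ge\sqrt M$, and so that $D\asymp D_*$ when $\omega<2$. In both cases $D=o(M)$. Choose $m$ and $n$ with
$$A\sim B\sim300\beta^2D.$$
Then (1) holds. Put $\theta=\beta\theta_{\rm crit}$ and $p=mn/(MN)$. Under $\mathbb P_0$, let the entries be IID with density $1+p(f_\theta-1)$ with respect to $\nu$.

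Define
$$g=\frac{f_\theta-1}{1+p(f_\theta-1)},\qquad\zeta_e=\mathbf 1\{e\in S^*\}-p\quad(e\in[M]\times[N]).$$
Then $\mathbb E_0g=0$ and
$$\gamma:=\mathbb E_0g^2\le\frac{e^{\psi(2\theta)-2\psi(\theta)}-1}{1-p}=(1+o(1))\theta^2.$$
The likelihood ratio is $\mathbb E_\zeta\prod_e(1+\zeta_eg(X_e))$. A product of $g(X_e)$ over more than $D$ entries is orthogonal to every function of coordinate degree at most $D$. The projection of the likelihood ratio onto these functions therefore has squared norm
$$\sum_{|T|\le D}\gamma^{|T|}\Big(\mathbb E\prod_{e\in T}\zeta_e\Big)^2\le\sum_{d\le D}\frac{\gamma^d}{d!}\,\mathbb E\langle\zeta,\zeta'\rangle^d,\tag{15}$$
where $\zeta'$ is an independent copy of $\zeta$. By the Cauchy–Schwarz inequality, it suffices to show that (15) is bounded.

Let $k$ and $l$ be the row and column overlaps of the two blocks. They are independent and hypergeometric, with means $\bar k=m^2/M$ and $\bar l=n^2/N$. We have
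$$\langle\zeta,\zeta'\rangle=kl-\bar k\bar l=\bar k(l-\bar l)+\bar l(k-\bar k)+(k-\bar k)(l-\bar l).$$
Put $\lambda_1=3\gamma\bar k$ and $\lambda_2=3\gamma\bar l$. Then (15) is at most
$$\mathbb Ee^{\lambda_1|l-\bar l|}+\mathbb Ee^{\lambda_2|k-\bar k|}+\sum_{1\le d\le D}\frac{(3\gamma)^d}{d!}\,\|k-\bar k\|_d^d\,\|l-\bar l\|_d^d.\tag{16}$$
Hoeffding's comparison gives, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda|k-\bar k|}\le2\exp(\bar k\lambda^2e^\lambda),\tag{17}$$
and likewise for $l$.

For the first two terms of (16), note that
$$\lambda_1=O\Big(\frac{bm}M\Big),\quad\lambda_2=O\Big(\frac{an}N\Big),\quad\bar l\lambda_1^2=O\Big(\frac{D^2m^2}{M^2N}\Big),\quad\bar k\lambda_2^2=O\Big(\frac{D^2n^2}{MN^2}\Big).$$
If $\omega<2$, then $m\asymp n\asymp D/\log M$. So $\lambda_1,\lambda_2\to0$, and the last two quantities are $O(D^4/D_*^4)=O(1)$. If $\omega>2$, then $\lambda_1,\lambda_2=o(\log N)$. The last two quantities are then $O(M^2/N)$, which is at most a negative power of $N$. In either case (17) shows that both terms are bounded.

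For the sum in (16), take $\lambda=(a/2)\sqrt{d/D}$. Since $\bar k=me^{1-a}$,
$$\bar k\lambda^2e^\lambda=O(d\,ae^{-a/2})=o(d).$$
The inequality $|x|^d\le(d/(e\lambda))^de^{\lambda|x|}$ and (17) now give $\|k-\bar k\|_d\le d/\lambda=2\sqrt{dD}/a$. In the same way, $\|l-\bar l\|_d\le2\sqrt{dD}/b$. The $d$th term of the sum is therefore at most
$$\Big(\frac{12e\gamma D}{ab}\Big)^d\le\Big((1+o(1))\,\frac{24e\beta^2(A+B)D}{AB}\Big)^d\le2^{-d}.$$
Hence (16) is bounded. ∎
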